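# The Price of Silence in Heterogeneous Load Balancing Systems with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispatchers that share a pool of servers often see the same queue lengths but cannot consult each other before placing a job. We determine the worst-case cost of this restriction in mean response time. Our model is synchronous, with $m$ dispatchers that receive independent Poisson arrivals and $n$ independent servers. Each server's capacity is i.i.d. over rounds, with an arbitrary distribution of its own, and all distributions are known to the designer. In every such system, at every admissible load, non-communicating dispatchers can come within a factor $O(\log^*\min\{n,m\})$ of the best centralized dispatcher. Some systems force this factor. A factor $O(\log^* n)$ is attainable even if each job just samples its server from one distribution determined by the queue lengths. By comparison, stochastically coordinated dispatching (SCD) can lose a factor $\Omega(\sqrt{\log n})$.

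## 1 Introduction

When several dispatchers act simultaneously on the same information, they tend to pick the same servers. Goren, Vargaftik and Moses [1, 2] counter this herding with *stochastic coordination*: jobs are routed at random, with probabilities that account for the other dispatchers. Their policy for heterogeneous servers, SCD, minimizes a one-round error function. It is provably stable and performs very well in simulations.

This leaves open how much of the performance of real coordination can be recovered. Stability gives no comparison with a centralized dispatcher, and neither does optimality within one round.

We answer this question for Poisson arrivals and known distributions. Call the ratio between the best mean response times without and with centralization the *price of silence*. Its worst-case value is $\Theta(\log^*\min\{n,m\})$. The upper bound is uniform in the load, the server speeds, the shapes of the capacity distributions, and the division of traffic among dispatchers. The lower bound holds even if the dispatchers share random bits and exchange everything they know between rounds.

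The iterated logarithm comes from starvation. Near full load, a server must almost never run out of work. If many independent dispatchers send it $x$ jobs in expectation, they all miss it with probability about $e^{-x}$. The missed servers are rare, so they can be targeted with intensity about $e^x$ in the next round, but not much more. Making starvation as rare as $1/n$ therefore takes about $\log^* n$ attempts, and a queue must hold enough work to last through them.

Three obstacles stand between this picture and a general theorem. The centralized optimum has no known formula, so we first characterize it up to a constant factor. Intense targeting leaves extra jobs at servers that may be very slow. Finally, a fast server can release a large burst of capacity when the system has almost no slack. Our constants are absolute but large, and we do not claim that the resulting policies are practical.

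### 1.1 Related work

Herding under shared information was studied by Mitzenmacher [3]. The multi-dispatcher policies of [1, 2, 4] come with stability proofs. Zhou, Shroff and Wierman [5] prove delay optimality for a family of such policies, in a fixed system whose load tends to one. Stolyar [6] proves vanishing waiting for join-the-idle-queue with several dispatchers, in continuous time, at a fixed load as $n\to\infty$. Neither limit gives a guarantee that is uniform in both size and load. Our hard instance has load $1-1/n$, the regime that Gupta and Walton [7] study for one dispatcher.

Berenbrink et al. [8] analyze unit-speed servers with simultaneous Bernoulli arrivals. They bound the maximum queue under two random choices by $O(\log(n/\varepsilon))$ at load $1-\varepsilon$. Los and Sauerwald [9] give tight gap bounds for large batches without departures. These results concern maximum load on identical bins.

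Giving exponentially more resources to the few remaining failures is a known technique from parallel hashing [10] and parallel balls-into-bins, where Lenzen and Wattenhofer [11] prove tight $\log^* n$ bounds on communication rounds. We borrow this idea. In their setting a ball negotiates before committing. In ours every attempt irrevocably places real jobs, and every arriving job must be placed at once. We also use the drift method for queues (see [12]) and the vanishing-discount argument of Sennott [13].

## 2 Model

We use the model of [1] with Poisson arrivals. There are $n$ servers and $m$ dispatchers. Server $s$ holds $q_s(t)$ jobs at the start of round $t$, and $q(0)=0$. A round has three phases.

1. **Arrivals.** Dispatcher $d$ receives $a^{(d)}(t)\sim\mathrm{Pois}(\lambda_d)$ jobs. Let $\lambda=\sum_d\lambda_d>0$.
2. **Dispatching.** Every job is sent to a server. Server $s$ receives $\bar a_s(t)$ jobs and then holds $z_s(t)=q_s(t)+\bar a_s(t)$.
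3. **Departures.** Server $s$ draws a capacity $c_s(t)\in\mathbb N$ from its own distribution, with finite mean $\mu_s$. Then $q_s(t+1)=(z_s(t)-c_s(t))^+$.

All arrivals and capacities are independent. The load is *admissible*, meaning $\lambda<\sum_s\mu_s$. Write $|x|=\sum_sx_s$. Following Little's law, the *mean response time* of a policy is
$$T=\limsup_{\tau\to\infty}\frac1{\lambda\tau}\sum_{t<\tau}\mathbb E|z(t)|\ \ge 1.$$

An *action* specifies, for each $d$ and $j$, a distribution over the ways for dispatcher $d$ to place $j$ jobs. A *silent* policy fixes an action before the round's arrivals, and the dispatchers carry it out independently. The action may depend on the system's distributions, on shared random bits, and on all earlier arrivals, capacities and random choices.

A silent policy is a *sampling* policy if, in each round, all jobs choose their servers independently from one probability vector. It is *memoryless* if its action is a fixed function of $q(t)$. A memoryless policy needs neither shared randomness nor knowledge of the past. The following standard fact lets us use both freely in our construction.

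**Lemma 1.** *For every silent policy there is a memoryless silent policy whose mean response time is no larger. The same holds within the class of sampling policies.*

All lemmas are proved in Appendix A.

A *centralized* policy is a policy for the system in which the dispatchers are merged into one. Let $T_{\rm sil}$ and $T_{\rm cen}$ be the infima of $T$ over silent and centralized policies. We write $\log^*x$ for the least $j\ge1$ such that $j$ applications of $\ln$ take $x$ to at most $1$.

## 3 Comparing Silent and Centralized Dispatching

### 3.1 The Price of Silence

**Theorem 1.** *There is an absolute constant $C$ such that every system of Section 2 has*

*(a) a memoryless sampling policy with $T\le C\log^* n\cdot T_{\rm cen}$, and*

*(b) a memoryless silent policy with $T\le C\log^*\min\{n,m\}\cdot T_{\rm cen}$.*

For $n\ge2$ and $0<\varepsilon\le1/2$, the *unit system* has $n$ servers with $c_s\equiv1$ and $n$ dispatchers with $\lambda_d=1-\varepsilon$.

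**Theorem 2.** *In the unit system, uniformly in $n$ and $\varepsilon$,*
$$T_{\rm cen}=\Theta\Big(1+\frac1{n\varepsilon}\Big),\qquad T_{\rm sil}=\Theta\Big(\log^*\frac1\varepsilon+\frac1{n\varepsilon}\Big).$$
*For $\varepsilon=1/n$, SCD has $T=\Omega(\sqrt{\log n})$.*

**Corollary 1.** *Over the systems of Section 2 with at most $n$ servers and at most $m$ dispatchers,*
$$\sup T_{\rm sil}/T_{\rm cen}=\Theta(\log^*\min\{n,m\}).$$

### 3.2 An Ideal Stock of Jobs

Imagine that each server $s$ is restocked to exactly $b_s\in\mathbb N$ jobs in every round. The resulting throughput, slack and noise are
$$H(b)=\sum_s\mathbb E\min\{c_s,b_s\},\qquad \delta(b)=H(b)-\lambda,\qquad V(b)=\lambda+\sum_s\operatorname{Var}\min\{c_s,b_s\}.$$
Holding the stock costs $|b|$ jobs, and absorbing the noise should cost about $V(b)/\delta(b)$ more. Every policy pays for some such stock.

**Lemma 2.** *If a centralized policy has mean response time $T<\infty$, then some $b$ satisfies $\delta(b)>0$ and*
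$$|b|+V(b)/\delta(b)\le400\lceil\lambda T\rceil.$$
*This holds even if the policy may move queued jobs between servers in every dispatching phase.*

Conversely, silent dispatchers can make use of any stock.

**Theorem 3.** *In a system of Section 2, let $\delta(b)>0$ and $\nu=\min\{n,\lceil\lambda/\delta(b)\rceil\}$. There is a sampling policy with*
$$\lambda T=O\big(|b|\log^*\nu+V(b)/\delta(b)\big).$$
*There is also a silent policy satisfying this bound with $\min\{\nu,m\}$ in place of $\nu$. The constants are absolute.*

Taking $m=1$ shows that $\lambda T_{\rm cen}=\Theta(\min_{b:\delta(b)>0}\{|b|+V(b)/\delta(b)\})$ whenever $\lambda T_{\rm cen}\ge1$.

*Proof of Theorem 1.* By admissibility some $b$ has positive slack, so $T_{\rm cen}<\infty$. Take a centralized policy with $T\le2T_{\rm cen}$. If $\lambda T\ge1/2$, apply Lemma 2, Theorem 3 and Lemma 1.

Otherwise, let $\theta=\max_s\Pr(c_s\ge1)$. Since $H(z)\le\theta|z|$ and the policy has throughput $\lambda$, we have $\lambda\le\theta\lambda T$. Thus $T\ge1/\theta$ and $\lambda\le\theta/2$.

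Send every job to a server attaining $\theta$. Its queue is dominated by one with Bernoulli$(\theta)$ capacity. If that queue holds $Z$ jobs and completes $D\in\{0,1\}$ of them, the drift of $Z^2$ is at most $-2(\theta-\lambda)Z+\lambda+\lambda^2+\mathbb ED$. The time average of $\mathbb ED$ is at most $\lambda$, so that of $\mathbb EZ$ is at most $3\lambda/\theta\le3\lambda T$. ∎

## 4 Deriving a Silent Policy

We now construct the policy of Theorem 3. It keeps two accounts for each server. The *foreground* account receives nearly all jobs, together with total capacity of mean exactly $\lambda$ per round. The *background* account receives the overflow and serves it using the slack.

### 4.1 Cycles and Capacities

Fix $b$ and count only $\min\{c_s,b_s\}$ as usable capacity. Discard the servers for which this is identically zero. If $\delta>\lambda$, keep each usable unit independently with probability $2\lambda/(\lambda+\delta)$. The slack then becomes $\lambda$ and the noise is at most $\lambda+2\lambda|b|$, so their ratio is at most $3|b|$.

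We may therefore assume the following. Server $s$ has usable capacity at most $b_s$, with mean $(\lambda+\delta)w_s$, where $w_s>0$ and $|w|=1$. The variances sum to $V-\lambda$. Moreover, $\delta\le\lambda\le|b|$ and $n\le|b|$.

Let $\alpha=2^{-18}$ and define
$$x_0=0,\qquad x_{j+1}=x_j+\alpha e^{\sqrt{x_j}}.$$
Once $x_j$ exceeds a constant, $x_{j+2}\ge e^{x_j}$. The policy has two versions.

- In the *sampling version*, $K$ is the least index with $x_K\ge\ln(16\nu)$. Thus $K=O(\log^*\nu)$.
- In the *few-dispatcher version*, used only if $m\le\nu^{1/12}$, $K$ is the least index with $x_{K-1}\ge\ln(16m)$. Thus $K=O(\log^*m)$.

If $m>\nu^{1/12}$, then $\log^*\nu=O(\log^*m)$ already. It thus suffices to prove $\lambda T=O(R)$ in both versions, where
$$R=A\,(K|b|+V/\delta)$$
and $A$ is a sufficiently large absolute constant. Hidden constants in the construction do not depend on $A$.

A *frame* consists of $\ell=\lceil R^{1/3}/\lambda\rceil$ rounds. A *cycle* consists of $2K$ frames, or $L=2K\ell$ rounds. Set
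$$f=\lambda\ell,\qquad \Lambda=\lambda L,\qquad \Delta=\delta L/2,\qquad \kappa=K\lfloor f/8\rfloor,\qquad r=R/128,$$
$$u_s=\big\lceil R\,(w_s+b_s/|b|+1/n)\big\rceil.$$
Here $f$ and $\Lambda$ are the mean arrivals in a frame and in a cycle, and $u_s$ is the scale of the queue kept at $s$. Since $K=O(R^{1/6})$ and $R^{1/3}\le f\le\lambda+R^{1/3}$,
$$\Delta\le\Lambda=O(R/\sqrt A),\qquad \Lambda\le VL\le2\Delta R/A,\qquad \Lambda/32\le\kappa\le\Lambda,\qquad |u|\le4R. \tag{1}$$
In particular $1/\Delta\le\Lambda/\Delta\le R$. Also $u_s\ge AKb_s$.

**Lemma 3.** *The capacity of server $s$ in a cycle contains disjoint parts $C_s$ and $\hat C_s$ such that*
$$C_s+\hat C_s\le u_s,\qquad \mathbb EC_s=\Lambda w_s,\qquad \mathbb E\hat C_s=\Delta w_s,\qquad \sum_s\operatorname{Var}C_s\le VL.$$
*The pairs $(C_s,\hat C_s)$ are independent across servers, i.i.d. across cycles, and independent of the cycle's dispatching.*

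### 4.2 Delivering a Job without Coordination

A *ticket* is a request for one job at a particular server. Its *yield* is the number of jobs it attracts. It *succeeds* if the yield is positive, and its *excess* is then the yield minus one.

A cycle can handle up to $\kappa$ *urgent* tickets. Start at most $\lfloor f/8\rfloor$ of them in each of the first $K$ frames. A ticket passes through stages $j=0,\dots,K-1$, one per frame, and stops after its first successful stage. In stage $j$ it requests *exposure* $x_{j+1}-x_j$, meaning a Poisson number of jobs with that mean.

Suppose the requests in a frame total $D$. Each arriving job independently joins each ticket with probability equal to the ticket's request divided by $\max\{D,f\}$. With the remaining probability it joins none and is *residual*. If $D>f$, we add independent Poisson numbers of *phantom* jobs to complete the requests. Phantoms exist only in the accounts.

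The few-dispatcher version changes only the last stage. A dispatcher of rate at least $\lambda/m$ randomly diverts some of its jobs into a *private* stream of rate $\lambda/(2m)$. All other jobs serve the first $K-1$ stages as above, with $f-f/(2m)$ in place of $f$. The dispatcher hands its private jobs, one each, to the tickets in the last stage. Further private jobs are residual. A last-stage ticket still waiting when the frame ends receives a phantom.

Let $\zeta$ be Poisson with random mean $\alpha e^{\sqrt\sigma}$, where $\sigma\sim\mathrm{Exp}(1)$. All its moments are finite, and $\sqrt\sigma\le(1+\sigma)/2$ gives $\mathbb E\zeta\le4\alpha$.

**Lemma 4.** *In both versions, the urgent tickets can be assigned i.i.d. records, each determining the ticket's yield $\xi$ and a total exposure $X$, such that:*

1. *$\mathbb E\xi^2+\mathbb EX^2=O(1)$ and $\Pr(\xi=0)\le1/(16\nu)$. Given success, the excess is stochastically dominated by $\zeta$.*
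2. *Given the records, the number of residual jobs is Poisson with some mean $\rho\le\Lambda$. Replacing one record changes $\rho$ by at most the sum of the old and new exposures.*
3. *The expected number of phantoms in the cycle is $O(\Lambda/R)$.*

### 4.3 The Foreground Account

The foreground account of $s$ holds $6u_s-h_s$ jobs, where the integer $h_s\le5u_s$ is its *deficit*. Initially $h=0$. A deficit becomes negative when too many jobs are delivered. Define
$$\beta_s=(h_s-2u_s)^+,\qquad \beta=\sum_s\beta_s,\qquad \Gamma=\sum_s(-h_s)^+.$$
Thus $\beta$ measures the dangerous deficits and $\Gamma$ is the total surplus.

At the start of a cycle, server $s$ is issued $h_s^+$ tickets. A fixed rule declares $k_s\le\beta_s$ of them urgent, with $\sum_sk_s=\min\{\beta,\kappa\}$. The others are *ordinary*.

If there are at least $\Lambda/\alpha$ ordinary tickets, each residual job joins a uniformly random one. Otherwise the cycle *overflows*, and each residual job joins the background account of $s$ with probability $w_s$. Let $\omega$ be the expected number of jobs sent to the background, given $h$.

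Let $g_s$ be the total yield of the tickets of $s$, including phantoms. Using primes for values after the cycle, the update is
$$h_s'=\min\{h_s-g_s+C_s,\ 5u_s\}. \tag{2}$$
This defines a Markov chain. Call its state *bad* if $\Gamma>r/4$.

The first key fact is that surplus rarely accumulates, however slow some servers are.

**Lemma 5.** *At every step of the chain (2), $\Pr(\mathrm{bad})=O(R^{-6})$ and $\mathbb E[\Gamma\mathbf 1_{\rm bad}]=O(R^{-5})$.*

The second is that, outside bad states, the overflow needs only half of the background capacity, up to a bounded potential.

**Lemma 6.** *There is a function $\Psi(h)\in[0,4r]$ such that, conditionally on any $h$,*
$$\mathbb E\Psi'-\Psi+\omega\le\Delta/2+R\,\mathbf 1_{\rm bad},\qquad \operatorname{Var}\Psi'+\operatorname{Var}\rho=O(VL).$$

The idea is as follows. Overflow occurs only when the total deficit is small. In such states, the servers with large deficits carry little of the capacity, so dangerous deficits are cleared faster than they form. Almost no capacity is then wasted. The total deficit behaves like a martingale, which seldom crosses an interval of length $\Theta(R)$.

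## 5 Putting It All Together

Algorithm 1 adds a safeguard against runs of bad states. It pauses the foreground whenever the background accounts $B_s$ are extremely large.

> **Algorithm 1: Silent dispatching.**
>
> Set $h=0$ and $B=0$. In each cycle, let $J_s$ denote the number of jobs sent to the background account of $s$.
>
> **If** $|B|<R^3+\Gamma$, the cycle *runs*:
> - dispatch as in Sections 4.2 and 4.3;
> - update $h$ by (2), and set $B_s\leftarrow(B_s-\hat C_s)^++J_s$.
>
> **Otherwise** the cycle is *paused*:
> - send each job to the background account of $s$ with probability $w_s$;
> - keep $h$ unchanged, and set $B_s\leftarrow(B_s-C_s-\hat C_s)^++J_s$.

Both versions are silent, and the first is a sampling policy. We will repeatedly use
$$\mathbb E(W^+)^2\le((\mathbb EW)^+)^2+\operatorname{Var}W, \tag{3}$$
which follows from $W^+\le|(\mathbb EW)^++W-\mathbb EW|$.

*Proof of Theorem 3.* A real queue at the end of a cycle is at most (initial queue $-$ capacity)$^+$ plus arrivals. Since $6u_s-h_s\ge u_s\ge C_s$, induction gives $q_s\le6u_s-h_s+B_s$ at the start of every cycle. Hence
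$$|q|\le24R+\Gamma+|B|. \tag{4}$$
Define
$$Y_s=\big(B_s-w_s(4r-\Psi)\big)^+,\qquad \Phi=\sum_s\frac{Y_s^2}{\Delta w_s}+\frac{6n\Psi}{\Delta}.$$
Then $|Y|\le|B|\le|Y|+4r$. We bound the conditional drift of $\Phi$.

**Running cycles.** Put $G_s=J_s+w_s(\Psi'-\Psi)$ and $\chi=\Delta/2+R\mathbf 1_{\rm bad}$. We have $Y_s'\le((Y_s-\hat C_s)^++G_s)^+$, so
$$Y_s'^2\le((Y_s-\hat C_s+G_s)^+)^2+(G_s^+)^2. \tag{5}$$
In an overflowing cycle, $J_s$ is Poisson with random mean $w_s\rho$. Otherwise it is zero. Lemma 6 therefore gives
$$\mathbb EG_s\le w_s\chi,\qquad \operatorname{Var}G_s\le2w_s\omega+O(w_s^2VL).$$
Also $\operatorname{Var}\hat C_s\le u_s\Delta w_s$. By (3),
$$\mathbb EY_s'^2\le(Y_s+w_s(\chi-\Delta))^2+w_s^2\chi^2+2u_s\Delta w_s+6w_s\omega+O(w_s^2VL).$$
Divide by $\Delta w_s$ and sum. The term $6n\omega/\Delta$ and the drift of $6n\Psi/\Delta$ total at most $6n\chi/\Delta$. Using (1) and $|Y|<R^3+\Gamma$, we obtain
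$$\mathbb E\Phi'-\Phi\le-|Y|+O(R)+O(R^5+R^2\Gamma)\mathbf 1_{\rm bad}. \tag{6}$$

**Paused cycles.** Now (5) holds with $G_s=J_s\sim\mathrm{Pois}(\Lambda w_s)$ and with $C_s+\hat C_s$ in place of $\hat C_s$. By (3),
$$\mathbb EY_s'^2\le(Y_s-\Delta w_s)^2+2\Lambda w_su_s+2\Lambda w_s+\Lambda^2w_s^2.$$
Since $|Y|\ge R^3-4r$,
$$\mathbb E\Phi'-\Phi\le-2|Y|+O(R^2)\le-|Y|. \tag{7}$$

**Averaging.** The decision to pause precedes the cycle, so $h$ follows the chain (2) over successive running cycles. At most $\tau$ of the first $\tau$ cycles run. By Lemma 5, over those cycles the last term of (6) has expected sum $O(\tau)$, and $\Gamma$ has expected sum $O(\tau R)$.

Summing (6) and (7) shows that the long-run average of $\mathbb E|Y|$, and hence of $\mathbb E|B|$, is $O(R)$. In paused cycles $\Gamma\le|B|$. Thus the right side of (4) averages $O(R)$. Arrivals within a cycle add at most $\Lambda$ in expectation, so $\lambda T=O(R)$. ∎

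## 6 Tightness

We prove Theorem 2. In the unit system, the all-ones stock has $|b|=n$, $V=\lambda$ and $\delta=n\varepsilon$. Theorem 3 gives both upper bounds. Every stock with positive slack has $V/\delta\ge\lambda/(n\varepsilon)$, so Lemma 2 gives $T_{\rm sil}\ge T_{\rm cen}=\Omega(1+1/(n\varepsilon))$.

### 6.1 Arbitrary Silent Policies

Fix a silent policy with $T<\infty$. Condition on the history and the current action, and let $y_s(t)$ be the conditional mean of $\bar a_s(t)$. Then $\sum_sy_s(t)\le n$.

Dispatcher $d$ sends something to $s$ with probability $p_d\le1-1/e$, since it may have no jobs. In this range $1-p_d\ge e^{-2p_d}$. The dispatchers are conditionally independent and $\sum_dp_d\le y_s(t)$, so
$$\Pr(\bar a_s(t)=0\mid\text{history, action})\ge e^{-2y_s(t)}. \tag{8}$$

Choose horizons $\tau\to\infty$ along which $\mathbb E|q(\tau)|$ is bounded. Pass to a subsequence along which, for each $j\ge0$, the expected fraction of pairs $(s,t)$ with $q_s(t)\le j$ converges to some $\pi_j$. By conservation of jobs, the fraction of pairs in which $s$ is idle tends to $\pi_{-1}:=\varepsilon$.

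A queue that receives nothing shrinks by one, or idles if it was empty. Thus (8) and Jensen's inequality give
$$\pi_{j-1}\ge\pi_je^{-2/\pi_j},\qquad\text{and hence}\qquad 1/\pi_{j-1}\le e^{3/\pi_j}\qquad(j\ge0).$$
The average queue is at most $T$, so $\pi_{\lceil2T\rceil}\ge1/2$. Therefore $\lceil2T\rceil+1$ applications of $x\mapsto e^{3x}$ take $2$ to at least $1/\varepsilon$. This proves $T=\Omega(\log^*(1/\varepsilon))$.

### 6.2 SCD

Under SCD, a dispatcher that has jobs estimates the total arrivals as $a=na^{(d)}\ge2$. For unit speeds, it samples with probabilities $p_s=(\theta-q_s)^+/(a-1)$, where $\theta$ normalizes the sum [1, Sections 4–5].

Let $\bar q=|q|/n$. Normalization gives $\theta\le\bar q+(a-1)/n$, so $a^{(d)}p_s\le(2\bar q+a^{(d)})/n$. Summing expectations over the dispatchers gives $y_s\le2\bar q+1$.

Let $\varepsilon=1/n$ and $Q=\lceil4T\rceil$. We may assume $Q\le n/45$, since otherwise we are done. Asymptotically, at least half of the pairs $(s,t)$ have both $q_s(t)\le Q$ and $\bar q(t)\le Q$.

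Starting from such a pair, consider the event that, in each of $Q+1$ consecutive rounds, $s$ receives nothing and at most $2n$ jobs arrive in total. Along this event $\bar q\le3Q$ at the start of each round. By (8) and a Poisson tail bound, each round meets the condition with conditional probability at least $e^{-14Q}-e^{-n/3}\ge e^{-15Q}$. The event makes $s$ idle in its last round, so
$$1/n\ge\tfrac12e^{-15Q(Q+1)}.$$
Hence $T=\Omega(\sqrt{\log n})$. ∎

## 7 Discussion

With Poisson arrivals and known distributions, stochastic coordination recovers the centralized mean response time up to an iterated logarithm. Heterogeneity does not raise the worst-case price, which is already attained by identical servers. The gap for SCD shows that the choice of probabilities matters: in the unit system it never targets a nearly empty server strongly enough.

Three questions remain.

1. Does the same bound hold for arbitrary independent arrival distributions?
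2. Can it be achieved when the distributions are unknown?
3. Algorithm 1 is explicit, but it uses the shared history, and Lemma 1 removes that dependence nonconstructively. Is there a memoryless rule with the same guarantee that is as cheap to compute as SCD?

## Appendix A: Full Proofs

We use two classical inequalities [14]. The Marcinkiewicz–Zygmund inequality implies that, for independent centered $W_i$ and fixed $p\ge2$,
$$\Big\|\sum_iW_i\Big\|_p^2=O\Big(\sum_i\|W_i\|_p^2\Big). \tag{9}$$
The Efron–Stein inequality states that a function $F$ of independent inputs has $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling input $i$.

### A.1 Proof of Lemma 1

The actions form a countable product of simplices, which is compact and metrizable. The sampling actions form a closed subset. In either class, the probability of each vector $\bar a$ is continuous in the action.

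Let $J<\infty$ be the upper long-run average of $\mathbb E|q|$ under the given policy, so that $T=1+J/\lambda$. For $0<\gamma<1$, set $v_0=0$ and
$$v_{k+1}(q)=|q|+\gamma\min_{\text{action}}\mathbb E\,v_k((q+\bar a-c)^+).$$
The minimum is attained, by compactness and Fatou's lemma. Each $v_k$ is nondecreasing in $q$. The sequence increases to a finite limit $v^\gamma$, and $v^\gamma(0)$ is at most the discounted cost of the given policy. Hence $\limsup_{\gamma\to1}(1-\gamma)v^\gamma(0)\le J$.

Put $\eta^\gamma=v^\gamma-v^\gamma(0)\ge0$. For each $q$, a limit point of the minimizers is an action under which the next state $q'$ satisfies
$$(1-\gamma)v^\gamma(0)+\eta^\gamma(q)\ge|q|+\gamma\,\mathbb E\eta^\gamma(q').$$
Let $\gamma\to1$ along a diagonal subsequence on which, for every $q$, these actions converge and $\eta^\gamma(q)\to\eta(q)\in[0,\infty]$. Fatou's lemma gives $J+\eta(q)\ge|q|+\mathbb E\eta(q')$ for the limiting actions. Since $\eta(0)=0$, the resulting memoryless policy has $\sum_{t<\tau}\mathbb E|q(t)|\le\tau J$. ∎

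### A.2 Proof of Lemma 2

Let $M=\lceil\lambda T\rceil\ge\lambda$ and $Z=|z|$. Choose horizons $\tau$ along which $\mathbb EZ(\tau)$ is bounded. Write $\bar{\mathbb E}$ for expectation averaged over $t<\tau$. Then $\bar{\mathbb E}Z\le M+o(1)$ and $\bar{\mathbb E}H(z)=\lambda+o(1)$.

**Throughput.** Let $H^*(x)=\max_{|b|=x}H(b)$, interpolated linearly. It is nondecreasing and concave, because each server's marginal gains $\Pr(c_s>j)$ are nonincreasing in $j$. Jensen's inequality gives $H^*(M)\ge\lambda$.

Put $\gamma=H^*(2M)-\lambda\ge0$. By concavity, $H^*(x)-\lambda\le\gamma(1+x/M)$ for all $x$. Therefore
$$\bar{\mathbb E}(H(z)-\lambda)^+\le2\gamma+o(1),\qquad \bar{\mathbb E}(\lambda-H(z))^+\le2\gamma+o(1). \tag{10}$$

**Noise.** Let $\phi(x)=x^2/(16M)$ on $[0,8M]$, continued linearly with slope one. Between rounds, $Z$ changes by $a-D$, where $D$ counts departures and $a\sim\mathrm{Pois}(\lambda)$ is independent of $D$. The remainder
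$$\phi(Z+a-D)-\phi(Z)-\phi'(Z)(a-D)$$
is always nonnegative. When $Z\le4M$, it is at least $(\min\{a,4M\}-D)^2/(16M)$.

The Poisson identity $\operatorname{Cov}(a,F(a))=\lambda\mathbb E[F(a+1)-F(a)]$ and Cauchy–Schwarz give
$$\operatorname{Var}\min\{a,4M\}\ge\lambda\Pr(a<4M)^2\ge\lambda/2.$$
So when $Z\le4M$, the conditional mean of the remainder is at least $V(z)/(32M)$. The average drift of $\phi(Z)$ is $o(1)$, and $0\le\phi'\le1$. By (10),
$$\bar{\mathbb E}[V(z)\mathbf 1_{Z\le4M}]\le64M\gamma+o(1).$$
Since $V\ge\lambda$, this forces $\gamma>0$.

**Choosing the stock.** By Markov's inequality, each of the events
$$\{Z>4M\},\qquad \{H(z)<\lambda-8\gamma\},\qquad \{Z\le4M,\ V(z)>256M\gamma\}$$
has averaged probability at most $1/4+o(1)$. Fix $z$ outside all three. Let $b$ be the coordinatewise maximum of $z$ and a vector attaining $H^*(2M)$. Then $|b|\le6M$, each $b_s\le4M$, and $\delta(b)\ge\gamma$.

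Raising $z_s$ to $b_s$ increases the second moment of the truncated capacity by at most $2b_s$ times the increase in its mean. Hence
$$V(b)\le V(z)+8M(H(b)-H(z))\le256M\gamma+8M(\delta(b)+8\gamma)\le328M\delta(b).$$
The argument used only the evolution of $Z$, so it permits moving jobs. ∎

### A.3 Proof of Lemma 3

Let $c$ be the usable capacity of $s$ over a cycle. Its mean is $\bar c=(\Lambda+2\Delta)w_s$. We claim that $\mathbb E(c-u_s)^+\le\Delta w_s$.

If $\ell=1$, then $c\le2Kb_s\le u_s$. Otherwise $\Lambda\le4KR^{1/3}=O(\sqrt R)$, so $\bar c/u_s=O(R^{-1/2})$. The independent summands of $c$ are at most $u_s/4$. For their sum to exceed $3u_s/4$, it must first reach $u_s/4$ and then gain another $u_s/4$. Thus
$$\mathbb E(c-u_s)^+\le\mathbb E[c\,\mathbf 1_{c>u_s}]\le\bar c\,\Pr(c>3u_s/4)\le\bar c\,(4\bar c/u_s)^2=O(\Lambda w_s/R).$$
The second inequality is obtained one summand at a time. The claim now follows from (1).

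Label each of the $\min\{c,u_s\}$ units independently as foreground, background or unused, with probabilities that give the required means. Truncation does not increase variance, and thinning adds at most the new mean. Hence $\sum_s\operatorname{Var}C_s\le(V-\lambda)L+\Lambda=VL$. ∎

### A.4 Proof of Lemma 4

By Poisson splitting, the active tickets receive independent Poisson counts with the requested means. We can therefore give each ticket its own unit-rate Poisson process as its record. Stage $j$ exposes the interval $(x_j,x_{j+1}]$.

In the few-dispatcher version, view a frame's private stream as a unit-rate process on $[0,f/(2m)]$, continued by phantom points. The last-stage tickets consume its successive gaps, which are independent $\mathrm{Exp}(1)$ variables. Equivalently, the last stage exposes a ticket's record up to its first point.

If $\sigma$ is the first point of a record, then $X\le\sigma+\alpha e^{\sqrt\sigma}$. Given $\sigma$ and success, the excess is Poisson with mean at most $\alpha e^{\sqrt\sigma}$. Conditioning on success can only make $\sigma$ stochastically smaller. Failure has probability $e^{-x_K}\le1/(16\nu)$ in the sampling version and probability zero in the other. This proves part 1.

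Given the records, each stream in each frame produces an independent Poisson number of residual jobs. Its mean is the positive part of the stream's mean arrivals minus the exposure demanded of it. For the private stream this is the strong Markov property. Part 2 follows.

In any frame, at most $f/8$ tickets are scheduled for each stage. The demand $D$ on the non-private stream thus has mean at most $(f/8)\mathbb EX\le f/4$, while that stream supplies at least $f/2$. A ticket scheduled for stage $j$ contributes a variable of $12$-norm at most $\alpha\exp(\sqrt{x_j}-x_j/12)$. The squares of these bounds have sum $O(1)$, since $x_j\ge\alpha j$. By (9), $\|D-\mathbb ED\|_{12}=O(\sqrt f)$.

The demand on the private stream obeys the same norm bound. Its mean is at most $f/(128m)$, against a supply of $f/(2m)$, and $m\le f^{1/4}$.

For both streams, supply exceeds mean demand by at least $f^{3/4}/4$. The expected unmet demand in a frame is therefore $O(f^6/f^{33/4})=O(f/R)$. This is also the expected number of phantoms. Summing over the $2K$ frames proves part 3. ∎

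### A.5 Proof of Lemma 5

Condition on the entire sequence of foreground capacities. A cycle belongs to *epoch* $j$ of server $s$ if the sum of $C_s$ over earlier cycles lies in $[ju_s,(j+1)u_s)$.

If $y$ tickets of $s$ succeed in a cycle, then $y\le h_s^+$ and $(h_s')^+\le h_s^+-y+C_s$. Since $h_s\le5u_s$, at most $6u_s$ tickets of $s$ succeed in one epoch.

**Independent upper bounds.** Reveal each cycle in this order:

1. which urgent tickets succeed;
2. their excesses, one at a time;
3. the rest of the urgent records;
4. which ordinary tickets succeed;
5. their excesses, one at a time.

Given everything revealed earlier, each excess is dominated by $\zeta$. For urgent tickets this is Lemma 4. Ordinary yields are conditionally independent Poisson variables with mean at most $\alpha$, so their excesses are dominated by $\mathrm{Pois}(\alpha)$.

A successful ticket's server, epoch and rank within the epoch are known before its excess is revealed. Generate the excess by the quantile transform, using an independent uniform variable attached to this triple. The total excess of $s$ in epoch $j$ is then at most $M_{s,j}$, where the $M_{s,j}$ are independent and each is a sum of $6u_s$ independent copies of $\zeta$.

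**Surplus at a fixed time.** Consider the start of a cycle in epoch $j$ of $s$, and suppose $h_s<0$. The last cycle that began with $h_s\ge0$ lies in some epoch $j-l$. Server $s$ has had no tickets after that cycle. Since that cycle began, it has received capacity at least $(l-1)^+u_s$. Therefore
$$(-h_s)^+\le6u_s\mathbb E\zeta+W_s,\qquad W_s=\max_{0\le l\le j}\big(\tilde M_{s,j-l}-(l-1)^+u_s\big)^+,$$
where $\tilde M=M-\mathbb EM$. The $W_s$ are independent. Bounding the maximum by a sum and applying (9) with $p=12$ and $p=13$ gives
$$\mathbb EW_s^{12}\le\mathbb E\big[|\tilde M_{s,0}|^{12}\,(2+|\tilde M_{s,0}|/u_s)\big]=O(u_s^6).$$
Since $u_s\ge A$, we get $\sum_s\mathbb EW_s=O(R/\sqrt A)$. Also $6|u|\mathbb E\zeta\le96\alpha R<r/16$. For large $A$, it follows that
$$\Gamma\le r/8+\Xi,\qquad \Xi=\sum_s(W_s-\mathbb EW_s).$$
By (9), $\mathbb E\Xi^{12}=O(R^6)$. In a bad state, $\Xi>r/8$ and $\Gamma\le2\Xi$. Markov's inequality gives both claims, uniformly in the capacities. ∎

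### A.6 Proof of Lemma 6

Let $N=\sum_sh_s$, so that there are $N+\Gamma$ tickets. Define
$$y=(\beta-\kappa/2)^+,\qquad \psi=\frac{32}R\min\{y,r\}^2,\qquad \Theta=N-\psi,$$
$$v=(r/3-\Theta)^+,\qquad \Psi=\frac4r\min\{v,r\}^2.$$
Then $0\le\psi\le r/4$, the function $\psi$ is $1$-Lipschitz in $\beta$, and $\Psi$ is $8$-Lipschitz in $\Theta$. All expectations below are conditional on $h$.

**Step 1: variances.** The variable $\Theta'$ is $2$-Lipschitz in the $\ell_1$ norm of $(g_s-C_s)_s$. Given the urgent records, the capacities and the ordinary yields are independent. By Efron–Stein, the conditional variance of $\Theta'$ is at most $4(VL+\Lambda)$.

Replace one record by an independent copy with yield $\tilde\xi$ and exposure $\tilde X$. By Lemma 4 and the monotone coupling of Poisson variables, the conditional mean of $\Theta'$ changes by at most $2(\xi+\tilde\xi+X+\tilde X)$. So this conditional mean has variance $O(\kappa)$, and so does $\rho$. Hence $\Theta'$, $\Psi'$ and $\rho$ all have variance $O(VL)$.

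In a bad state, the drift bound follows from $4r+\Lambda\le R$. From now on assume $\Gamma\le r/4$.

**Step 2: wasted capacity.** Let $\varphi_s$ count the failed urgent tickets of $s$. Then $g_s\ge k_s-\varphi_s$. The capacity lost in (2) is $U_s=(h_s-g_s+C_s-5u_s)^+\le C_s$. It vanishes unless $\beta_s-k_s>u_s$ or $\varphi_s>u_s$. Since $k_s\le3u_s$,
$$\Pr(\varphi_s>u_s)\le2^{3u_s}(16\nu)^{-u_s}\le\frac1{\nu u_s}\le\frac{\delta}{A\lambda}.$$
The last inequality uses $nu_s\ge R\ge A\lambda/\delta$ if $\nu=n$, and $u_s\ge A$ otherwise.

The capacity $C_s$ is independent of $\varphi_s$, and $w_s\le u_s/R$. Therefore
$$\sum_s\mathbb EU_s\le\frac\Lambda R(\beta-\kappa)^++\frac{2\Delta}A.$$
Lemma 4 gives $\sum_s\mathbb Eg_s=\Lambda-\omega+O(\Lambda/R)$. By (1),
$$\mathbb EN'\ge N+\omega-\frac\Lambda R(\beta-\kappa)^+-O(\Delta/A). \tag{11}$$

**Step 3: the case $\Theta\le r/2$.** Here $N+\Gamma=\Theta+\psi+\Gamma\le r$. Consequently $y\le r$ and $\sum_{s:h_s>u_s}w_s\le1/128$. A server with $h_s\le u_s$ has $\beta_s'=0$, so
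$$\beta'\le(\beta-\kappa)^++I,\qquad I=\sum_s\varphi_s+\sum_{s:h_s>u_s}C_s.$$
We have $\mathbb EI\le\kappa/16+\Lambda/128\le\kappa/2$ and $\operatorname{Var}I\le2VL$. By (3),
$$\mathbb Ey'^2\le((\beta-\kappa)^+)^2+2VL\le y^2-\kappa(\beta-\kappa)^++2VL.$$
Since $32\kappa\ge\Lambda$, the decrease of $\psi$ cancels the term involving $\beta$ in (11). Thus
$$\mathbb E\Theta'\ge\Theta+\omega-\eta,\qquad\text{where } 0\le\eta=O(\Delta/A)\le r.$$

Also $\Theta\ge-\Gamma-\psi\ge-r/2$, so $v\le r$. If $\omega>0$, then $\Theta\le N+\Gamma\le\Lambda/\alpha+\kappa\le r/12$ by (1), and so $v\ge r/4\ge\omega$. Whether or not $\omega$ vanishes, (3) now gives
$$\mathbb Ev'^2\le(v-\omega+\eta)^2+O(VL)\le v^2-\frac r4\,\omega+3r\eta+O(VL).$$
Multiplying by $4/r$ and using (1) gives $\mathbb E\Psi'-\Psi+\omega\le O(\Delta/A)\le\Delta/2$.

**Step 4: the case $\Theta>r/2$.** There are more than $r/2$ tickets, so $\omega=0$. Also $\Psi=0$. From $N'\ge N-\sum_sg_s$ and $\beta'\le\beta+\sum_sC_s$ we get $\mathbb E\Theta'\ge\Theta-3\Lambda\ge r/3$. By (3),
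$$\mathbb E\Psi'\le\frac4r\operatorname{Var}\Theta'=O(\Delta/A)\le\Delta/2.\qquad∎$$
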